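# Second-Order Efficient Bandwidth Selection via Hermite Expansions

Claude

*Autonomous unpublished manuscript*

> **Abstract.** Many estimators of $R(f'')=\int (f'')^2$, and many bandwidth selectors, attain the same $1/n$ information bound, so comparisons between them must rest on the next term of the risk. For Hjort's Hermite estimator only an order bound has been available for that term. This paper finds its minimax size over all estimators. On small balls of supersmooth densities, defined by a Fourier weight $\exp(\gamma|t|^r)$ with $0<r\le1$, it is $\{2R(f)/(9\pi)\}\,n^{-2}\{\log n/(2\gamma)\}^{9/r}$, constant included. On small Sobolev balls of order $s>17/4$ its exact order is $n^{-8(s-2)/(4s+1)}$. Parallel results hold for the logarithm of the exact MISE-optimal bandwidth for the normal kernel.
>
> The Hermite estimator and its bandwidth rule attain these bounds. For this the scale parameter is fixed, the Hermite bandwidth is fixed below $1/\sqrt2$, the number of terms grows at a rate determined by the smoothness class, and the bandwidth is sought in $[n^{-1/4},n^{-1/6}]$.
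>
> **Key words:** *bandwidth selection, exact MISE, Hermite expansions, integrated squared derivatives, second-order minimax risk, van Trees inequality*

## 1. Background, aims and summary

Let $X_1,\ldots,X_n$ be a random sample from a density $f$, to be estimated by the kernel method with kernel $K$ and bandwidth $h$. The usual target for a data-based bandwidth is $h_n=h_n(f)$, the minimiser of the mean integrated squared error $\mathrm{MISE}(h)$. With $R(p)=\int p^2$, the size of $h_n$ is governed by $R(f'')$, whose nonparametric information bound is $V(f)/n$, where
$$V(f)=4\Big\{\int (f^{(4)})^2f-R(f'')^2\Big\}.\tag{1.1}$$

Hjort (1999) exploited the fact that both $\mathrm{MISE}(h)$ and $R(f'')=g^{(4)}(0)$ depend only on the density $g$ of $X_1-X_2$. He estimated $g$ by a Hermite expansion of order $2m$, with a Hermite bandwidth that we call $b$ (his $h_H$). His two main propositions concern the resulting estimator $\hat R_{2m}$ of $R(f'')$, with $m$ fixed and $b\to0$. Under smoothness and moment conditions the bias is $O(b^{2m-2})$, and
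$$\mathrm{Var}\,\hat R_{2m}=V(f)/n+O(b^2n^{-1}+b^{-9}n^{-2}).\tag{1.2}$$
No choice of $b$ brings this remainder bound below $n^{-13/11}$. The large-sample behaviour of the bandwidth rules themselves was left open.

The leading term of (1.2) is shared by many methods. Following Hall and Marron (1987), efficient estimators of $R(f'')$ were constructed by Bickel and Ritov (1988) and Laurent (1997) for smoothness above $17/4$; see also Wu (1995). Root-$n$ bandwidth selectors include those of Hall, Sheather, Jones and Marron (1991), Chiu (1991) and Kim, Park and Marron (1994). Hall and Marron (1991) gave lower bounds on rates, and Fan and Marron (1992) found the best first-order constant. Tenreiro (2020) studied plug-in rules based on Hermite series for $f$ itself.

These optimality results do not separate one efficient method from another. The natural next question is how small the *excess* of the mean squared error over the information bound can be made. Such second-order minimax problems were solved by Golubev and Levit (1996) for distribution functions and by Dalalyan, Golubev and Tsybakov (2006) for a shift parameter. The work closest to ours is Butucea and Meziani (2011). For a quadratic functional in a Gaussian sequence model they gave upper bounds on the excess, of the same form as those below, and conjectured that these are sharp. We know of no matching lower bound for integrated squared density derivatives or for bandwidth selection.

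Such bounds are proved here, and the Hermite methods are shown to attain them when $b$ is fixed and $m$ grows. Section 2 shows that the expansion then acts as an almost perfect frequency filter. Section 3 replaces (1.2) by a two-term expansion and gives the corresponding result for the bandwidth rule. The main theorem is in Section 4, and Section 5 comments on its scope. The longer proofs are in the Appendix.

## 2. The Hermite method as a frequency filter

*2.1. The estimators.* Let $\phi$ be the standard normal density, $N$ a standard normal variable, and $H_j(u)=\mathrm E(u+iN)^j$ the Hermite polynomials. Fourier transforms are written $\tilde p(t)=\int e^{itx}p(x)\,dx$, and $c,C$ are positive constants that may change from line to line. Throughout,
$$\sigma>0\quad\text{and}\quad 0<b<1/\sqrt2\quad\text{are fixed,}\qquad \tau=\sqrt2\,\sigma .$$
The number $\sigma$ need not be related to the variance of $f$, which may be infinite.

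Let $\hat\alpha_{2j}$ be the average of $a_j(X_i-X_l)$ over pairs $i<l$, where
$$a_j(y)=b^{-1}H_{2j}(u)\exp\{-\tfrac12(1-b^2)u^2\},\qquad u=y/(b\tau).$$
Hjort's estimators are
$$\hat g_{2m}(y)=\frac1\tau\phi\Big(\frac y\tau\Big)\sum_{j=0}^m\frac{\hat\alpha_{2j}}{(2j)!}H_{2j}\Big(\frac y{b\tau}\Big),\qquad \hat R_{2m}=\hat g_{2m}^{(4)}(0).$$

Put $\Gamma(v)=\mathrm E\,g(\sqrt vN)=(2\pi)^{-1}\int e^{-vt^2/2}|\tilde f(t)|^2\,dt$. For $K=\phi$, the identity in Section 2 of Hjort (1999) reads
$$\mathrm{MISE}(h)-R(f)=\frac{R(K)}{nh}+(1-n^{-1})\Gamma(2h^2)-2\Gamma(h^2).\tag{2.1}$$
Replacing $g$ by $\hat g_{2m}$, and using $\mathrm EH_{2j}(cN)=(2j)!\,(c^2-1)^j/(2^jj!)$, gives
$$\hat\Gamma(v)=\frac1{\{2\pi(\tau^2+v)\}^{1/2}}\sum_{j=0}^m\frac{(-1)^j\hat\alpha_{2j}}{2^jj!}\,z_v^j,\qquad z_v=1-\frac v{b^2(\tau^2+v)}.\tag{2.2}$$
Note that $\hat R_{2m}=4\hat\Gamma''(0)$. The *Hermite rule* $\hat h$ is the smallest minimiser over
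$$I_n=[n^{-1/4},n^{-1/6}]$$
of the right side of (2.1), with $\hat\Gamma$ in place of $\Gamma$. This is Hjort's criterion (4.5) with a fixed scale.

*2.2. The filter.* The quantity $\hat\Gamma(v)$ is a $U$-statistic in the differences $X_i-X_l$. Let $\Gamma_m(t,v)$ be the Fourier transform of its kernel, and define the cut-off frequency
$$T=\sqrt m/(b\sigma).\tag{2.3}$$

**Filter Proposition.** *There are constants $c,C$, depending only on $b$ and $\sigma$, such that for all large $m$, all real $t$ and all complex $v$ with $|v|\le T^{-2}$,*
$$\big|\Gamma_m(t,v)-e^{-vt^2/2}\,\mathbf 1\{|t|\le T\}\big|\le C\exp\{-c(|t|-T)^2\}.\tag{2.4}$$

For the proof we may take $\tau=1$, since the general case follows on replacing $(t,v)$ by $(\tau t,v/\tau^2)$. Then $m=\frac12b^2T^2$ and
$$\Gamma_m(t,v)=(1+v)^{-1/2}\sum_{j\le m}p_j(t)z_v^j,\qquad p_j(t)=\frac{(-1)^j\,\tilde a_j(t)}{(2\pi)^{1/2}2^jj!}.$$
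For small $|z|$,
$$\sum_{j\ge0}\frac{(-z/2)^j}{j!}H_{2j}(u)=\mathrm E\,e^{-z(u+iN)^2/2}=(1-z)^{-1/2}\exp\Big\{-\frac{zu^2}{2(1-z)}\Big\},$$
and the absolute values of the terms sum to at most $(1-|z|)^{-1/2}e^{|z|u^2/2}$. We may therefore integrate term by term. A Gaussian integral gives
$$P(z)=\sum_{j\ge0}p_j(t)z^j=q(z)^{-1/2}\exp\big[\tfrac12t^2\{1-1/q(z)\}\big],\qquad q(z)=1-b^2+b^2z.$$
As $b^2<\frac12$, the radius of convergence exceeds one. Since $q(z_v)=1/(1+v)$, the complete series satisfies $(1+v)^{-1/2}P(z_v)=e^{-vt^2/2}$.

Take $z=e^{x+i\theta}$ with $|\theta|\le\pi$ and $|x|\le x_0$, where $x_0$ is small. Then $1-1/q(e^x)\le b^2x+C_0x^2$, and
$$\mathrm{Re}\frac1{q(z)}-\frac1{q(e^x)}=\frac{b^2e^x(1-b^2-b^2e^x)(1-\cos\theta)}{q(e^x)\,|q(z)|^2}\ge c\theta^2 .$$
Cauchy's formula on the circle $|z|=e^x$ yields
$$|p_j(t)|\le\frac C{1+|t|}\exp\{(\tfrac12b^2t^2-j)x+C_0t^2x^2\}.$$

Put $d=1+\big||t|-T\big|$, and note that $|z_v|\le\exp(C/T^2)$. For $|t|\le T$ we must bound the sum of $|p_jz_v^j|$ over $j>m$, and we take $x=\varepsilon d/T$. For $|t|>T$ the sum is over $j\le m$, and we take $x=-\varepsilon d/|t|$. For large $T$, a geometric series bounds either sum by
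$$\frac C{(1+|t|)|x|}\exp\{-\tfrac12b^2\varepsilon d(d-1)+C_0\varepsilon^2d^2\}.$$
In both cases $(1+|t|)|x|\ge\varepsilon$. A sufficiently small fixed $\varepsilon$ gives (2.4). ∎

**Remark 1.** A long Hermite expansion thus behaves like truncation of the empirical characteristic function at $T$, the device of Chiu (1991). The transition zone has bounded width however large $T$ is.

## 3. Analysing long expansions

*3.1. Smoothness classes.* Let $\|p\|_w^2=(2\pi)^{-1}\int w(t)^2|\tilde p(t)|^2\,dt$. We consider two kinds of weight, each with its own cut-off $T_n$.

| Case | $w(t)$ | Range | $T_n$ |
|---|---|---|---|
| Sobolev | $(1+\lvert t\rvert)^s$ | $s>17/4$ | $n^{2/(4s+1)}$ |
| Supersmooth | $\exp(\gamma\lvert t\rvert^r)$ | $\gamma>0,\ 0<r\le1$ | $\{\log n/(2\gamma)\}^{1/r}$ |

In both cases $T_n\ge c\log n$ and $T_n^9/n\to0$. Finite normal mixtures have finite norm for all these weights. The Cauchy and logistic densities have finite norm for $r=1$ and small $\gamma$.

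Call a non-empty set $\mathcal F$ of densities a *model* if it is bounded in $\|\cdot\|_w$, is open in this norm relative to the set of densities, and has $\inf_{\mathcal F}R(f)>0$. An example is a sufficiently small ball around any density of finite norm.

*3.2. Bias and variance.* The first result is proved in Appendix A.1.

**Bias and Variance Proposition.** *Fix $L<\infty$. Uniformly over densities with $\|f\|_w\le L$, and over all sufficiently large $m$ with $T\le n$,*
$$\mathrm E\hat R_{2m}=R(f'')+O\Big(\frac{T^4}{w(T)^2}\Big),$$
$$\mathrm{Var}\,\hat R_{2m}=\frac{V(f)}n+\frac{2R(f)}{9\pi}\frac{T^9}{n^2}+O\Big(\frac{T^8}{n^2}+\frac{T^{17/2}}{n\,w(T)^2}\Big).$$

Here $T$ plays the part of $1/b$ in (1.2). The $n^{-2}$ term now has an explicit constant, and the remainder $b^2/n$ has been replaced by one that decreases with the smoothness of $f$. From now on we use
$$m=\lceil b^2\sigma^2T_n^2\rceil,\tag{3.1}$$
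so that $T\ge T_n$ and $T/T_n\to1$. In the supersmooth case $w(T)^2\ge n$, so the squared bias and both remainders are $o(T_n^9/n^2)$. In the Sobolev case $w(T)^2\ge nT^{-1/2}$, and they are $O(T_n^9/n^2)$.

*3.3. The bandwidth rule.* Let $K=\phi$. For a real even function $M(t)$, write $Mf$ for the function with Fourier transform $M\tilde f$. Differentiation of (2.1) gives
$$\mathrm{MISE}'(h)=h^3\Big\{\int f\,M_hf-\frac{R(K)}{nh^5}\Big\},\qquad M_h(t)=t^4\int_1^2e^{-yh^2t^2/2}\,dy+\frac{2t^2}{nh^2}e^{-h^2t^2}.\tag{3.2}$$
By implicit differentiation, justified in Appendix A.2, the influence function of $\log h_n(f)$ is the centred version of $-2M_{h_n}f/d_n$, where $d_n=h_n^{-2}\mathrm{MISE}''(h_n)$. The information bound for this functional is therefore $V_n(f)/n$, with
$$V_n(f)=4\,d_n^{-2}\,\mathrm{Var}\{M_{h_n}f(X_1)\}.$$
This converges to the Fan–Marron constant $V(f)/\{25R(f'')^2\}$. We keep the exact $V_n$, since passing to its limit can cause an error larger than the term under study.

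**Selector Proposition.** *Let $\mathcal F$ be a model, let $K=\phi$, and choose $m$ by (3.1). For large $n$ the minimiser $h_n(f)$ is unique for all $f\in\mathcal F$. In the supersmooth case, uniformly over $\mathcal F$,*
$$\mathrm E\Big(\log\frac{\hat h}{h_n}\Big)^2=\frac{V_n(f)}n+\frac{2R(f)}{225\,\pi R(f'')^2}\,\frac{T_n^9}{n^2}\{1+o(1)\}.$$
*In the Sobolev case the left side is $V_n(f)/n+O(T_n^9/n^2)$, uniformly over $\mathcal F$.*

The proof is in Appendix A.2. In particular, the rule is first-order efficient for every $s>17/4$ without a bias correction.

## 4. The best possible second-order term

We treat the two problems together, with the following notation.

| Target $\Phi(f)$ | Hermite estimator | $V_\Phi(f)$ | $\kappa(f)$ |
|---|---|---|---|
| $R(f'')$ | $\hat R_{2m}$ | $V(f)$ | $1$ |
| $\log h_n(f)$, for $K=\phi$ | $\log\hat h$ | $V_n(f)$ | $-1/\{5R(f'')\}$ |

For any estimator $\hat\Phi$, define its normalised excess risk $\mathrm{exc}_n(\hat\Phi,f)$ by
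$$\mathrm E_f\{\hat\Phi-\Phi(f)\}^2=\frac{V_\Phi(f)}n+\mathrm{exc}_n(\hat\Phi,f)\,\kappa(f)^2\,\frac{2R(f)}{9\pi}\frac{T_n^9}{n^2}.$$

**Theorem.** *Let $\mathcal F$ be any model and $\Phi$ either target. Infima are over all estimators, and the Hermite estimator uses (3.1).*

*(i) In the supersmooth case, with $0<r\le1$,*
$$\lim_{n\to\infty}\ \inf_{\hat\Phi}\ \sup_{f\in\mathcal F}\ \mathrm{exc}_n(\hat\Phi,f)=1,$$
*and for the Hermite estimator $\mathrm{exc}_n\to1$ uniformly over $\mathcal F$.*

*(ii) In the Sobolev case, with $s>17/4$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\Phi}\ \sup_{f\in\mathcal F}\ \mathrm{exc}_n(\hat\Phi,f)>0,$$
*and for the Hermite estimator $\mathrm{exc}_n=O(1)$ uniformly over $\mathcal F$. The minimax excess over the information bound thus has exact order $n^{-8(s-2)/(4s+1)}$.*

The upper bounds follow from Section 3, and the lower bounds are proved in Appendix A.3. The difficulty is that the first term must be captured with relative error $o(T_n^9/n)$, which in case (i) is within logarithmic factors of $1/n$. A submodel that is least favourable at a single density is not accurate enough.

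We therefore use a curve that is almost least favourable at all of its points. This is a frequency-damped version of the universal least favourable submodels of van der Laan and Gruber (2016). On it we superimpose a random oscillation, as in the lower bounds of Bickel and Ritov (1988), but with coefficients that follow a stopped Brownian motion. Differentiating along the curve gives an ordinary score, while differentiating in Brownian time gives a second-order score of the kind introduced by Bhattacharyya (1946). The two scores are exactly orthogonal, so their contributions add in the van Trees argument (Gill and Levit, 1995).

**Remark 2.** The theorem applies to arbitrarily small fixed balls around a normal density. In case (i), therefore, no normal start or shrinkage towards the normal reference rule can improve the second-order constant throughout such a neighbourhood.

## 5. Concluding comments

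*5.1. Other kernels.* For a symmetric density $K$ with finite $R(K)$ and variance $k_2$, the approximate optimal bandwidth is $[R(K)/\{k_2^2R(f'')n\}]^{1/5}$. The theorem holds for its logarithm too, with $V_\Phi$ equal to the Fan–Marron constant. The estimator minimises $R(K)/(nh)+\frac14k_2^2h^4\hat R_{2m}$ over $I_n$. In the Appendix one replaces $M_h$ by $t^4$, $\mathcal D_hF$ by $4F''(0)$, and $R(K)$ by $R(K)/k_2^2$.

*5.2. Other estimators.* The lemma in Appendix A.1 uses only the filter property. Sharp Fourier truncation at $T_n$, with diagonal terms omitted, therefore also attains the bounds for $R(f'')$.

*5.3. Questions left open.* The Sobolev constant has not been determined. The order (3.1) depends on the smoothness class, and data-based choices of $m$ or $\sigma$ are not covered. Nor are weights with $r>1$, since both halves of the proof use $w(t+u)\le w(t)w(u)$.

## Appendix: Upper and lower bounds for the risk

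Both kinds of weight grow at most exponentially. They also satisfy, for some $s_0>17/4$,
$$w(t+u)\le w(t)w(u),\qquad \frac{(1+|t|)^{s_0}}{w(t)}\le C\frac{(1+|u|)^{s_0}}{w(u)}\quad\text{for }|t|\ge|u|.\tag{A.1}$$
A bound on $\|f\|_w$ gives bounds on $\|f\|_\infty$, and on $\|Mf\|_2$ whenever $|M(t)|\le C(1+t^4)$.

### A.1. Proof of the bias and variance proposition

Let $M$ and $W$ be real and even, with
$$|M(t)|\le C(1+t^4),\qquad |W(t)-M(t)\mathbf 1\{|t|\le T\}|\le CT^4e^{-c(|t|-T)^2}.\tag{A.2}$$
These imply $|W(t)|\le C\min(1+t^4,T^4)$. Let $k$ have Fourier transform $W$, and let $U$ be the average of $k(X_i-X_l)$ over $i<l$. Its Hoeffding decomposition is
$$U-\int f\,Mf=\beta+U_1+U_2,\qquad U_1=\frac2n\sum_i\Big\{Wf(X_i)-\int f\,Wf\Big\},$$
where $\beta$ is the bias and $U_2$ is degenerate.

**Lemma.** *Put $\varepsilon=T^{-4}\sup_{|t|\le T}|M(t)-t^4|$. Uniformly for densities with $\|f\|_w\le L$ and for $1\le T\le n$:*

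*(a) $|\beta|\le CT^4/w(T)^2$;*

*(b) $|n\,\mathrm EU_1^2-4\,\mathrm{Var}\,Mf(X_1)|\le CT^{17/2}/w(T)^2$;*

*(c) $\mathrm EU_2^2=\{2R(f)/(9\pi)+O(T^{-1}+\varepsilon)\}\,T^9/n^2$;*

*(d) $\mathrm EU_1^4\le C/n^2$ and $\mathrm EU_2^4\le CT^{18}/n^4$.*

*Proof.* For $|t|\le T$ we have $1/w(t)\le w(T-|t|)/w(T)$, and the Gaussian factor in (A.2) absorbs powers of $w(T-|t|)$. For $|t|>T$ we use the second part of (A.1). Together these give
$$\frac{|W(t)-M(t)|}{w(t)^2}\le\frac{CT^4}{w(T)^2}\times\begin{cases}e^{-c(T-|t|)^2},&|t|\le T,\\ (T/|t|)^{2s_0-4},&|t|>T.\end{cases}\tag{A.3}$$
Since $\beta=(2\pi)^{-1}\int(W-M)|\tilde f|^2$, this proves (a).

For (b), by (a) it suffices to bound $\int q\cdot(W-M)f$, where $q=f\cdot(W+M)f$. The convolution formula and the Cauchy–Schwarz inequality give
$$|\tilde q(t)|\le C\sup_u\frac{(1+|u|)^4}{w(u)w(t-u)}\le C\frac{(1+|t|)^4}{w(t)}.$$
The last step uses the first part of (A.1) for $|u|\le|t|$ and the second for $|u|>|t|$. By Parseval's identity, Cauchy–Schwarz and (A.3),
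$$\Big|\int q\cdot(W-M)f\Big|^2\le C\int\frac{(W-M)^2(1+|t|)^8}{w^4}\,dt\le\frac{CT^{17}}{w(T)^4}.$$
The integral converges because $4s_0>17$.

For (c), let $\bar k$ be the degenerate part of the kernel. Then $\mathrm EU_2^2=\binom n2^{-1}\mathrm E\bar k^2$ and $\mathrm E\bar k^2=\int k^2g+O(1)$, where
$$\int k^2g=(2\pi)^{-2}\iint W(t)W(t+u)|\tilde f(u)|^2\,dt\,du.$$
The function $W_0(t)=t^4\mathbf 1\{|t|\le T\}$ has total variation $4T^4$, and $\int|W-W_0|\le C(T^4+\varepsilon T^5)$. Hence
$$\int W(t)W(t+u)\,dt=\tfrac29T^9+O\{T^8(1+|u|)+\varepsilon T^9\}.$$
Integrating against $|\tilde f(u)|^2$, and using $T\le n$, gives (c).

For (d), the Hausdorff–Young and Hölder inequalities give
$$\|Wf\|_4\le C\|W\tilde f\|_{4/3}\le C\|f\|_w\,\|(1+t^4)/w\|_4\le C.$$
Thus the summands of $U_1$ have bounded fourth moments. In the expansion of $\mathrm E\{\sum_{i<l}\bar k(X_i,X_l)\}^4$, a term vanishes unless each of its indices occurs at least twice. There are $O(n^4)$ remaining terms with four distinct indices. Each consists of two doubled pairs or a four-cycle, and is at most $(\mathrm E\bar k^2)^2\le CT^{18}$. The other $O(n^3)$ terms are at most $\mathrm E\bar k^4\le CT^{19}$, because $\|k\|_\infty\le CT^5$. This proves (d). ∎

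Apply Cauchy's estimate for the second $v$-derivative at zero to (2.4). It shows that the kernel of $\hat R_{2m}=4\hat\Gamma''(0)$ satisfies (A.2) with $M(t)=t^4$. Parts (a)–(c), with $\varepsilon=0$, now give the proposition.

### A.2. Proof of the selector proposition

*The true criterion.* Put $x=\log h$ and
$$G(x)=G(x,f)=\int f\,M_hf-R(K)/(nh^5).$$
For $h\in I_n$ we have $hT\to0$ and $nh^2\to\infty$. Hence, uniformly over $I_n$, we have $|\partial_x^jM_h(t)|\le C(1+t^4)$ for $j\le3$, and
$$\sup_t\frac{|M_h(t)-t^4|+|\partial_xM_h(t)|}{w(t)}\to0,\qquad \sup_{|t|\le2T}|M_h(t)-t^4|=o(T^4).\tag{A.4}$$

Consider any set of real functions $f$, not necessarily densities, with $\|f\|_w$ bounded and $R(f'')$ bounded away from zero. Let $J_n=\{x:|x+\frac15\log n|\le C_1\}$ with $C_1$ large. By (A.4), the following hold for large $n$, uniformly over the set and for $x\in\log I_n$:
$$\begin{gathered}G\le-c\ \text{ to the left of }J_n,\qquad G\ge c\ \text{ to the right of }J_n,\\ G'\ge c\quad\text{and}\quad|G'|+|G''|+|G'''|\le C\quad\text{on }J_n.\end{gathered}\tag{A.5}$$
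So $G$ has a unique zero $x_n$ in $\log I_n$. This zero is a smooth function of $f$ by the implicit function theorem, and $d_n=G'(x_n)=5R(f'')+o(1)$.

For $f\in\mathcal F$, the bound $|\tilde f|\le1$ shows that $\int_{|t|>t_0}|\tilde f|^2\ge c$ for some fixed $t_0>0$. Thus $R(f'')\ge c$, and the integrated squared bias of the kernel estimator is at least $c\min(1,h^4)$. Its integrated variance is at least $R(K)/(nh)-C/n$, while $\mathrm{MISE}(n^{-1/5})\le Cn^{-4/5}$. Global minimisers therefore exist and have exact order $n^{-1/5}$. By (3.2) the only one is $h_n=e^{x_n}$.

*The estimated criterion.* Define
$$\mathcal D_hF=4\int_1^2F''(yh^2)\,dy-\frac4{nh^2}F'(2h^2),$$
so that $\mathcal D_h\Gamma=\int f\,M_hf$. The criterion minimised by $\hat h$ has $h$-derivative $h^3\{G(x)+\xi(x)\}$, where $\xi(x)=\mathcal D_h(\hat\Gamma-\Gamma)$.

Since $h^2T^2\to0$, Cauchy's estimates and (2.4) show that the kernel of $\partial_x^j\mathcal D_h\hat\Gamma$ satisfies (A.2) with $M=\partial_x^jM_h$. This holds for $j\le3$, uniformly over $I_n$. By the lemma and (3.1), each $\xi^{(j)}(x)$ is a linear term with $L_4$ norm $O(n^{-1/2})$, plus a remainder with $L_4$ norm $O(T^{9/2}/n)=o(n^{-1/2})$.

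Let $Z=\max_{j\le2}\sup_{\log I_n}|\xi^{(j)}|$. On an interval of length at least one, $\sup F^4\le C\int\{F^4+(F')^4\}$. Consequently $\mathrm EZ^4\le Cn^{-2}\log n$.

Put $D=\log(\hat h/h_n)$. If $Z\le c/2$, with $c$ as in (A.5), then $\log\hat h$ is a zero of $G+\xi$ in $J_n$, and $|D|\le CZ$. Taylor expansion, with all functions evaluated at $x_n$, gives
$$D=-\frac\xi{d_n}+\frac{\xi\xi'}{d_n^2}-\frac{G''\xi^2}{2d_n^3}+O(Z^3).$$
If $Z>c/2$ we still have $|D|\le\log n$. On the whole sample space, therefore,
$$D^2=\frac{\xi^2}{d_n^2}-\frac{2\xi^2\xi'}{d_n^3}+\frac{G''\xi^3}{d_n^4}+O(Z^4\log^2n).$$

In $\mathrm E\xi^3$ and $\mathrm E\xi^2\xi'$, the product of three linear terms has mean $O(n^{-2})$. Every other product contributes $O(T^{9/2}/n^2)$, by Hölder's inequality. As $T\ge c\log n$,
$$\mathrm ED^2=d_n^{-2}\,\mathrm E\xi(x_n)^2+o(T^9/n^2).$$
Parts (a)–(c) of the lemma complete the proof, since $\varepsilon\to0$ by (A.4).

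### A.3. Proof of the lower bounds

Write $T=T_n$. Convolution with Fejér kernels approximates any member of $\mathcal F$ in $\|\cdot\|_w$, so we may choose $f_0\in\mathcal F$ with $\tilde f_0$ compactly supported. Let $\mathcal B$ be an open $\|\cdot\|_w$-ball of real functions around $f_0$. Take it so small that its densities belong to $\mathcal F$ and $R(f'')$ is bounded away from zero on it. Extend $\log h_n$ to $\mathcal B$ as the zero $x_n$ of $G$.

*Step 1: derivatives of the target.* Put $\mu_f(t)=t^4$ for the first target and $\mu_f=-M_{h_n}/d_n$ for the second. Uniformly for $f,f_1\in\mathcal B$,
$$\begin{gathered}|\mu_f(t)|\le C(1+t^4),\qquad|\mu_f(t)-\mu_{f_1}(t)|\le C(1+t^4)\|f-f_1\|_2,\\ \sup_{|t|\le2T}|\mu_f(t)-\kappa(f)t^4|=o(T^4).\end{gathered}\tag{A.6}$$
Moreover, at $\epsilon=0$,
$$\partial_\epsilon\Phi(f+\epsilon p)=2\int p\,\mu_ff,\qquad\tfrac12\partial_\epsilon^2\Phi(f+\epsilon p)=\int p\,\mu_fp+O(\|p\|_2^2).\tag{A.7}$$

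These statements are immediate for the first target. For the second, $G$ and $G'$ are Lipschitz in $f$ for the $L_2$ norm, because $\|\partial_x^jM_hf\|_2\le C$. By (A.5), so are $x_n$ and $d_n$. Together with (A.4) this gives (A.6). For (A.7), differentiate $G(x_n,f+\epsilon p)=0$ twice, using
$$G_\epsilon=2\int p\,M_hf,\qquad G_{\epsilon\epsilon}=2\int p\,M_hp,\qquad|G_\epsilon|+|G_{x\epsilon}|\le C\|p\|_2.$$

For a density $f\in\mathcal B$, put $\psi_f=2(\mu_ff-\int f\,\mu_ff)$. Then $V_\Phi(f)=\int\psi_f^2f$.

*Step 2: the curve.* Fix $\lambda$ so large that $w(t)\le Ce^{\lambda|t|/2}$ and $e^{-\lambda T/2}\le1/n$ for large $n$. Consider the Banach space of real functions with continuous Fourier transform and finite norm
$$\|p\|_*=\sup_t\,(1+t^2)e^{\lambda|t|}|\tilde p(t)|.$$
This norm dominates $\|p\|_w$ and $\|p\|_\infty$ up to constants. The convolution of $(1+t^2)^{-1}$ with itself is at most $C(1+t^2)^{-1}$, so $\|pq\|_*\le C\|p\|_*\|q\|_*$.

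With $\chi(t)=\min(1,T^4/t^4)$, define
$$v_f=2(\chi\mu_f)f,\qquad\ell_f=v_f-\int fv_f .$$
By (A.6), on a fixed small $\|\cdot\|_*$-ball around $f_0$ the map $f\mapsto f\ell_f$ is bounded by $CT^4$ and has Lipschitz constant at most $CT^4$. For large $n$, Picard's theorem gives a solution through $f_0$ of
$$\partial_\eta f_\eta=f_\eta\,\ell_{f_\eta},\qquad|\eta|\le\delta=T^{-17/4},$$
with $\|\partial_\eta f_\eta\|_*\le CT^4$ and $\|f_\eta-f_0\|_*\le CT^{-1/4}$.

Since $f_\eta=f_0\exp(\int_0^\eta\ell_{f_y}\,dy)$, it is non-negative and integrable. Its mass $I(\eta)$ solves $I'=(1-I)\int f_\eta v_{f_\eta}$ with $I(0)=1$, so $f_\eta$ is a density. Finally,
$$\|\psi_{f_\eta}-\ell_{f_\eta}\|_\infty\le C\int_{|t|>T}t^2e^{-\lambda|t|}\,dt\le C/n.\tag{A.8}$$

*Step 3: the oscillations.* Fix $\Delta>0$, $A>1$ and $0<\theta<1$. Put $\Omega=\theta T$, $t_k=k\Delta$ and $k_n=\lfloor\Omega/\Delta\rfloor$. List the functions $t_k^2\cos t_kx$ and $t_k^2\sin t_kx$, for $1\le k\le k_n$, as $e_1,\ldots,e_{2k_n}$, and let $\omega_j$ be the frequency of $e_j$. Define
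$$\bar e_j=e_j-\int f_\eta e_j,\qquad u=\sum_jz_j\bar e_j,\qquad f_{\eta,z}=f_\eta(1+u).$$
Here $z$ ranges over the ellipsoid
$$\mathcal E=\{z:[z]^2\le A^2\Omega^{1/2}/n\},\qquad[z]^2=\sum_j\omega_j^4z_j^2.$$

Let $\bar w$ be any of the weights $1$, $(1+|t|)^4$ and $w$. For large $n$, with constants independent of $A$ and $\theta$,
$$\|u\|_\infty\le C\Omega^{1/2}[z],\qquad|\partial_\eta u|\le CT^4[z],\qquad\|f_\eta u\|_{\bar w}\le C\bar w(\Omega)[z].\tag{A.9}$$
The first bound is Cauchy–Schwarz. The same inequality gives $|\sum_jz_j\int pe_j|\le C\|p\|_*[z]$ for $p=f_\eta$ and $p=\partial_\eta f_\eta$. This proves the second bound and handles the centring in the third. For the rest of the third, submultiplicativity gives
$$\bar w(t)\,|\widetilde{f_\eta e_j}(t)|\le C\bar w(\Omega)\,\omega_j^2\nu_j(t),\qquad\nu_j(t)=\sum_\pm\{1+(t\pm\omega_j)^2\}^{-1}.$$
Since $\sum_j\nu_j\le C$, we have $(\sum_j|z_j|\omega_j^2\nu_j)^2\le C\sum_jz_j^2\omega_j^4\nu_j$. Integration proves the claim.

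In the supersmooth case $w(\Omega)^2\Omega^{1/2}/n=n^{\theta^r-1}\Omega^{1/2}\to0$. In the Sobolev case this quantity tends to $\theta^{2s+1/2}$, and we take $\theta$ sufficiently small, given $A$ and $\Delta$. By (A.9), for large $n$ all the $f_{\eta,z}$ are then densities in $\mathcal B$, and hence in $\mathcal F$. Uniformly over this family, $\|u\|_\infty\to0$, $R(f)\to R(f_0)$ and $\kappa(f)\to\kappa(f_0)$.

*Step 4: an information inequality with two terms.* Let $B$ be standard Brownian motion in $\mathbb R^{2k_n}$ started at zero, and let $\zeta$ be the time at which it first hits the boundary of $\mathcal E$. Put $a_n=A/(n\Omega^{9/2})$. Doob's inequality for the submartingale $[B_a]^2$ gives
$$\Pr(\zeta\le a_n)\le C_\Delta/A,\tag{A.10}$$
where $C_\Delta$ depends only on $\Delta$. We take $A>C_\Delta$.

Independently of each other and of $B$, draw $\eta$ and $a$ from the densities
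$$q_1(\eta)=\delta^{-1}\cos^2\{\pi\eta/(2\delta)\}\ \text{ on }[-\delta,\delta],\qquad q_2(a)=2a_n^{-1}\sin^2(\pi a/a_n)\ \text{ on }[0,a_n].$$
Their Fisher informations are $\pi^2/\delta^2$ and $4\pi^2/a_n^2$. Set $z=B_{a\wedge\zeta}$ and sample the data from $f=f_{\eta,z}$. Below, $\mathrm E$ refers to this joint distribution.

Define
$$\ell=\ell_{f_\eta}+\frac{\partial_\eta u}{1+u},\qquad S_1=\sum_i\ell(X_i),\qquad S_2=\sum_{i<l}\sum_j\frac{\bar e_j(X_i)\,\bar e_j(X_l)}{\{1+u(X_i)\}\{1+u(X_l)\}}.$$
Applied to the likelihood $\prod_i f(X_i)$, the operator $\partial_\eta$ multiplies it by $S_1$, and $\mathcal L=\frac12\sum_j\partial_{z_j}^2$ multiplies it by $S_2$. The functions $\ell$ and $\bar e_j/(1+u)$ are bounded for each $n$ and have mean zero under $f$. Hence $\mathrm E_fS_1=\mathrm E_fS_2=\mathrm E_fS_1S_2=0$.

Let $\hat\Phi$ be any estimator. Clipping it to the range of $\Phi$ on our compact family does not increase its risk there, so we may assume that it is bounded. Its bias $\beta(\eta,z)$ is then continuously differentiable in $\eta$, and twice so in $z$, with
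$$\partial_\eta\beta=\mathrm E_f(\hat\Phi-\Phi)S_1-\partial_\eta\Phi,\qquad\mathcal L\beta=\mathrm E_f(\hat\Phi-\Phi)S_2-\mathcal L\Phi.$$
Integration by parts in $\eta$ gives $\mathrm E\,\partial_\eta\beta=-\mathrm E\,\beta q_1'/q_1$. Dynkin's formula for the stopped Brownian motion, followed by integration by parts in $a$, gives $\mathrm E\,\mathbf 1\{a<\zeta\}\mathcal L\beta=-\mathrm E\,\beta q_2'/q_2$. Thus the variables
$$Y_1=S_1+q_1'(\eta)/q_1(\eta),\qquad Y_2=\mathbf 1\{a<\zeta\}S_2+q_2'(a)/q_2(a)$$
satisfy
$$\mathrm E(\hat\Phi-\Phi)Y_1=\mathrm E\,\partial_\eta\Phi,\qquad\mathrm E(\hat\Phi-\Phi)Y_2=\mathrm E\,\mathbf 1\{a<\zeta\}\mathcal L\Phi,\qquad\mathrm EY_1Y_2=0.$$
By Bessel's inequality,
$$\mathrm E(\hat\Phi-\Phi)^2\ge\frac{(\mathrm E\,\partial_\eta\Phi)^2}{n\,\mathrm E\int\ell^2f+\pi^2/\delta^2}+\frac{(\mathrm E\,\mathbf 1\{a<\zeta\}\mathcal L\Phi)^2}{\mathrm ES_2^2+4\pi^2/a_n^2}.\tag{A.11}$$

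*Step 5: the first term.* By (A.7), $\partial_\eta\Phi=\int\psi_f\ell f$. Since $x^2/y\ge2x/n-y/n^2$ for $y>0$, the first term of (A.11) is at least
$$\frac1n\mathrm E\Big\{V_\Phi(f)-\int(\psi_f-\ell)^2f\Big\}-\frac{\pi^2T^{17/2}}{n^2}.$$
From (A.6) and (A.9),
$$\|\mu_ff-\mu_{f_\eta}f_\eta\|_2+\|f-f_\eta\|_2\le CT^4[z].$$
As $f$ is bounded, it follows that $\int(\psi_f-\psi_{f_\eta})^2f\le CT^8[z]^2$. Combining this with (A.8) and the bound on $\partial_\eta u$ gives $\int(\psi_f-\ell)^2f=O(T^{17/2}/n)$. The first term of (A.11) is therefore at least
$$\mathrm EV_\Phi(f)/n-O(T^{17/2}/n^2).\tag{A.12}$$

*Step 6: the second term.* Put
$$\Sigma=\sum_{k=1}^{k_n}t_k^8\sim\frac{\Omega^9}{9\Delta},\qquad R_\Delta=\frac\Delta{2\pi}\sum_{j\in\mathbb Z}|\tilde f_0(j\Delta)|^2.$$
Apply (A.7) with $p=f_\eta\bar e_j$, and combine the sine and cosine of each frequency. Since $\mu_f$ is even,
$$\mathcal L\Phi=\sum_{k=1}^{k_n}\frac{t_k^4}{2\pi}\int\mu_f(t)\,\big|\tilde f_\eta(t+t_k)-\tilde f_\eta(t_k)\tilde f_\eta(t)\big|^2\,dt+O(T^5).$$
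Because $\|f_\eta\|_*$ is bounded, the subtracted product and the range $|t|>2T$ each change the integral by $O(1)$. By (A.6), the integral is $2\pi\kappa(f_0)R(f_0)t_k^4+o(T^4)$, uniformly in $k$, $\eta$ and $z$. Hence
$$\mathcal L\Phi=\kappa(f_0)R(f_0)\,\Sigma\,\{1+o(1)\}.\tag{A.13}$$

Next, $\sum_j\bar e_j(x)\bar e_j(y)$ is the doubly centred version of $\varrho(x-y)$, where $\varrho(y)=\frac12\sum_{|k|\le k_n}t_k^4e^{it_ky}$. Double centring is an orthogonal projection in $L_2(f_\eta\otimes f_\eta)$. Using also $\|u\|_\infty\to0$, we obtain
$$\begin{aligned}\mathrm E_fS_2^2&\le\{1+o(1)\}\frac{n^2}2\iint\varrho(x-y)^2f_\eta(x)f_\eta(y)\,dx\,dy\\&=\{1+o(1)\}\frac{n^2}8\sum_{|k|,|l|\le k_n}t_k^4t_l^4\,|\tilde f_\eta(t_k-t_l)|^2\\&\le\{1+o(1)\}\frac{\pi n^2\Sigma R_\Delta}{2\Delta}.\end{aligned}\tag{A.14}$$
The last step uses $t_k^4t_l^4\le\frac12(t_k^8+t_l^8)$ and $\|f_\eta-f_0\|_*\to0$.

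Inserting (A.10) and (A.12)–(A.14) in (A.11) gives, uniformly over estimators,
$$\mathrm E\Big\{(\hat\Phi-\Phi)^2-\frac{V_\Phi(f)}n\Big\}\ge\kappa(f_0)^2\,\frac{2R(f_0)}{9\pi}\frac{T^9}{n^2}\Big\{\frac{\theta^9(1-C_\Delta/A)^2R(f_0)}{R_\Delta+72\pi\Delta^2/A^2}-o(1)\Big\}.$$
A supremum is at least an average, and $\kappa(f)^2R(f)\to\kappa(f_0)^2R(f_0)$ uniformly over the family. Therefore
$$\liminf_{n\to\infty}\ \inf_{\hat\Phi}\ \sup_{f\in\mathcal F}\ \mathrm{exc}_n(\hat\Phi,f)\ge\frac{\theta^9(1-C_\Delta/A)^2R(f_0)}{R_\Delta+72\pi\Delta^2/A^2}>0.$$
This proves (ii). In the supersmooth case all $\Delta>0$, $A>C_\Delta$ and $\theta<1$ are allowed. Let $A\to\infty$, then $\theta\to1$, and then $\Delta\to0$. The Riemann sum $R_\Delta$ tends to $R(f_0)$, so the bound tends to one, which proves (i). ∎
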